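# Recovering the noise of an SDE with polynomial drift from observations at a single time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of a stochastic differential equation with polynomial drift and multiplicative fractional noise are started at many points and observed at one time only. We prove that these values determine the whole driving path unless the equation is of Bernoulli type. We find the sharp exponent of the reconstruction error for $n$ initial points and obtain strongly consistent estimators of the Hurst index and the volatility.

## 1 Introduction

A population whose growth rate fluctuates with long memory can be modelled by the stochastic differential equation (SDE)

$$X^\xi_t=\xi+\int_0^t\big(Q(X^\xi_s)+bX^\xi_s\big)\,ds+c\int_0^tX^\xi_s\,dB^H_s,\qquad \xi\ge0,\quad t\in[0,T].\tag{1}$$

Here $Q(x)=a_2x^2+\dots+a_mx^m$, $a_m<0$, $c\ne0$, and $B^H$ is a fractional Brownian motion (fBm). Put $W_t=bt+cB^H_t$.

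Kubilius, Skorniakov and Melichov [10] estimated $H$ and $c^2$ from one trajectory in the Bernoulli case $Q(x)=a_mx^m$. Their proofs use the explicit solution

$$X^\xi_t=e^{W_t}\Big(\xi^{-q}+q|a_m|\int_0^te^{qW_s}ds\Big)^{-1/q},\qquad q=m-1.\tag{2}$$

By (2), the function $\xi\mapsto X_T^\xi$ retains only two numbers from the path $W$. We ask whether this loss of information is typical of polynomial drifts. If populations of different initial sizes share one environment and are counted once, at time $T$, what can be learned about the history of the environment?

The estimators of $H$ for fractional SDEs in [5], [8], [9], [10], [15] use observations at a growing number of times. Bailleul and Diehl [1] recover a rough driving signal from solutions with several initial points, but they observe the flow over all short time intervals.

The closest work known to us is that of Glückstad, Muça Cirone and Teichmann [6]. From terminal values of controlled equations they recover the iterated integrals of a bounded variation signal up to order $k$, for special vector fields in dimension at least $k-1$. They point out that the linear independence they need fails in dimension one already at order three.

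Terminal maps of scalar polynomial equations are also studied in the centre problem for Abel equations, which concerns different equations having the same terminal map. For coefficients polynomial in time, Françoise, Roytvarf and Yomdin [4] relate the singularities of this map to solutions that escape to infinity.

We show that the equations of [10] are the only equations of the form (1) that lose information. The proof continues the terminal map to complex arguments and follows the solutions that pass through infinity. The boundary values of the continued map satisfy a nonlinear Volterra equation, whose principal part is a fractional integral of a function of $W$. For cubic drift this is related to the regularity of Loewner curves [14], and uniqueness can also be deduced from Loewner's theory (see Section 6).

Two other ideas are borrowed. The use of a local uniqueness statement is modelled on inverse spectral theory [13]. The lower bound uses the Borsuk–Ulam argument from the theory of nonlinear widths [3].

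Section 2 states the results, and Section 3 collects standard tools. Section 4 studies the complex solutions of the equation. The main theorems are proved in Section 5, and Section 6 contains examples.

## 2 Main results

Let $\mathcal C$ be the space of continuous functions $w:[0,T]\to\mathbb R$ with $w_0=0$. For $w\in\mathcal C$ define the terminal map $\Phi_w$ by

$$\dot Y_t=e^{-w_t}Q(e^{w_t}Y_t),\qquad Y_0=\xi,\qquad \Phi_w(\xi)=e^{w_T}Y_T.\tag{3}$$

For $H>1/2$ the chain rule shows that the pathwise solution of (1) is $e^{W}Y$, where $Y$ solves (3) with $w=W$. For $H\le1/2$ we take this as the definition of the solution. Thus $X_T^\xi=\Phi_W(\xi)$.

The polynomial $Q$ is regarded as known, and $b,c,H$ as unknown. Fix a nondegenerate interval $I=[\xi_-,\xi_+]\subset(0,\infty)$ and put $\xi_{n,i}=\xi_-+i|I|/n$ for $i=1,\dots,n$.

**Theorem 1.**

(i) *Suppose that $Q$ is not a monomial. If $w,\tilde w\in\mathcal C$ and $\Phi_w=\Phi_{\tilde w}$ on $I$, then $w=\tilde w$ on $[0,T]$.*

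(ii) *Suppose that $Q$ is a monomial. Then the laws of $(X_T^\xi)_{\xi>0}$ for all $b\in\mathbb R$, $c\neq0$, $H\in(0,1)$ are mutually equivalent. In particular, neither $H$ nor $c^2$ can be estimated consistently from these values.*

We next consider finitely many observations, each with error at most $\eta$. Let $[w]_\theta$ be the Hölder seminorm and $\|w\|_\theta=\|w\|_\infty+[w]_\theta$. We compare paths on $[0,\tau]$ in the manner of Skorokhod:

$$d_\tau(w,\tilde w)=\inf_\chi\sup_{t\le\tau}\big(|\chi(t)-t|+|w_t-\tilde w_{\chi(t)}|\big),$$

where $\chi:[0,\tau]\to[0,T]$ is continuous and nondecreasing. The uncertainty left by the data is

$$\mathcal E_\tau(n,\eta)=\sup\Big\{d_\tau(w,\tilde w):\ w,\tilde w\in\mathcal C,\ \ \|w\|_\theta,\|\tilde w\|_\theta\le R,\ \ \max_i|\Phi_w(\xi_{n,i})-\Phi_{\tilde w}(\xi_{n,i})|\le\eta\Big\}.$$

Put $N=\min\{n,\ln(1/\eta)\}$, so that $N=n$ for exact data.

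**Theorem 2.** *Suppose that $Q$ is not a monomial, and let $0<\theta'<\theta<1$, $R>0$. There exist $\tau=\tau(Q,T,R)\in(0,T)$ and $C<\infty$ such that*

$$C^{-1}N^{-\theta}\le\mathcal E_\tau(n,\eta)\le CN^{-\theta'}\qquad\text{for all }n\ge1,\ 0\le\eta\le1/e.$$

*Every $\tau\in(0,T)$ may be taken if*

$$a_k\ge0\quad\text{for }2\le k\le m-2.\tag{G}$$

Condition (G) is empty for cubic drift. For $\eta=0$ the proof of the lower bound applies to any $n$ continuous functionals of $w$. In this distance, therefore, $n$ exact observations at one time give as good an exponent as $n$ observations along a trajectory. The theorem also shows the price: the data must be exponentially accurate.

To estimate the parameters, fix $0<\theta<H$. Let $\widehat W^n$ minimize $\|w\|_\theta$ over all $w\in\mathcal C$ with $\Phi_w(\xi_{n,i})=X_T^{\xi_{n,i}}$, $i\le n$. By the Arzelà–Ascoli theorem the minimizers form a nonempty compact subset of $\mathcal C$, and we take any measurable selection. For $n\ge3$ put $\tau_n=T/\ln n$ and

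$$V_{n,k}=\sum_{i=1}^{k-1}\big(\widehat W^n_{(i+1)\tau_n/k}-2\widehat W^n_{i\tau_n/k}+\widehat W^n_{(i-1)\tau_n/k}\big)^2 .$$

**Theorem 3.** *Suppose that $Q$ is not a monomial. Let $k=\lfloor n^\gamma\rfloor$ with $0<\gamma<2\theta H/(2H+1)$, and*

$$\widehat H_n=\frac12-\frac1{2\ln2}\ln\frac{V_{n,2k}}{V_{n,k}},\qquad \widehat c_n^{\,2}=\frac{k^{2\widehat H_n-1}\,V_{n,k}}{\tau_n^{2\widehat H_n}\big(4-2^{2\widehat H_n}\big)} .$$

*Then $\widehat H_n\to H$ and $\widehat c^{\,2}_n\to c^2$ a.s., and*

$$2\ln2\,\sqrt k\,(\widehat H_n-H)\xrightarrow{d}\mathcal N(0,\sigma_*^2(H)),$$

*where $\sigma_*^2(H)$ is defined in Subsection 3.3.*

The choice $\theta=1/2$, $\gamma=1/4$ works simultaneously for all $H\in(1/2,1)$. We do not claim that the rate in Theorem 3 is optimal.

## 3 Preliminaries

### 3.1 Fractional integrals

On a bounded interval $[t_0,t_1]$ let

$$\mathcal I^\alpha g(t)=\frac1{\Gamma(\alpha)}\int_{t_0}^t(t-r)^{\alpha-1}g(r)\,dr,\qquad0<\alpha<1 .$$

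This operator is injective. If $\alpha<\nu<1$, $u(t_0)=0$ and $[u]_\nu<\infty$, then Marchaud's inversion formula [12, §13] gives

$$u=\mathcal I^\alpha g,\qquad g\text{ continuous},\qquad|g(t)|\le C[u]_{\nu;[t_0,t]}.\tag{4}$$

**Lemma 4.** *Let $0<1/p<\nu<1$, and suppose that for $r<t$*

$$|K(r,t)|+(t-r)|\partial_tK(r,t)|\le g(r)(t-r)^{\nu-1}.$$

*Then $u(t)=\int_{t_0}^tK(r,t)\,dr$ satisfies $[u]_{\nu-1/p}\le C\|g\|_{L^p}$.*

**Proof.** To estimate $u(t+\varepsilon)-u(t)$, use the bound on $|K|$ for $r>t-\varepsilon$. For $r\le t-\varepsilon$ use $|K(r,t+\varepsilon)-K(r,t)|\le\varepsilon g(r)(t-r)^{\nu-2}$. By Hölder's inequality each part is at most $C\|g\|_{L^p}\varepsilon^{\nu-1/p}$. ∎

### 3.2 Holomorphic functions

If $g$ is an injective holomorphic map of a plane domain $\Sigma$ into itself, Koebe's quarter theorem gives

$$\operatorname{dist}(g(z),\partial\Sigma)\ge\tfrac14|g'(z)|\operatorname{dist}(z,\partial\Sigma).\tag{5}$$

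Let $g$ be holomorphic in a rectangle $x_1<x<x_2$, $0<y<y_1$, with $|g|\le1$. Suppose that its boundary values on a subinterval $J$ of the lower side have modulus at most $\varepsilon\le1$. The two-constants theorem gives $|g|\le\varepsilon^\omega$, where $\omega$ is the harmonic measure of $J$. By Hopf's lemma,

$$|g(x+iy)|\le\varepsilon^{\,y/C},\qquad x_1+\delta_0\le x\le x_2-\delta_0,\quad 0<y\le y_1/2 .\tag{6}$$

The constant is uniform when $x_2-x_1$, $y_1$, $|J|$ and $\delta_0$ stay between fixed positive bounds.

**Lemma 5.** *Let $\Omega\supset I$ be a bounded simply connected domain. Let $g$ be holomorphic in $\Omega$, with $|g|\le1$ and $|g(\xi_{n,i})|\le\eta$ for all $i\le n$. Then $|g|+|g'|\le Ce^{-N/C}$ on each compact subset of $\Omega$, with $C$ independent of $g,n,\eta$.*

**Proof.** We may assume that $N$ is large. Select $k=\lfloor N/C_1\rfloor$ grid points with a constant spacing of at least $|I|/(2k)$. Their Lagrange basis polynomials are bounded on $\Omega$ by

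$$\frac{(Ck)^{k-1}}{j!\,(k-1-j)!}\le C_0^k,\qquad 0\le j<k.$$

For $C_1$ large, the interpolation polynomial $\mathcal L$ of $g$ therefore satisfies $|\mathcal L|\le e^{-N/2}$ on $\Omega$. The function $g-\mathcal L$ is bounded by $2$ and has $k$ zeros in $I$. Map $\Omega$ onto the unit disc and divide by the Blaschke product of these zeros. This gives $|g-\mathcal L|\le2e^{-k/C}$ on compact subsets. Cauchy's inequality gives the bound on $g'$. ∎

### 3.3 Several results on fBm

Almost all paths of $B^H$ are Hölder continuous of every order less than $H$. Smooth functions on $\mathbb R$ supported in $[0,T]$ belong to its Cameron–Martin space. For $\tau>0$ put

$$U_k(\tau)=\frac{k^{2H-1}}{\tau^{2H}(4-2^{2H})}\sum_{i=1}^{k-1}\big(B^H_{(i+1)\tau/k}-2B^H_{i\tau/k}+B^H_{(i-1)\tau/k}\big)^2 .$$

By self-similarity, the joint law of the variables $U_k(\tau)$, $k\ge2$, does not depend on $\tau$. We have $\mathbf E(U_k-1)^2=O(1/k)$, and $\sqrt k\,(U_k-1,U_{2k}-1)$ has a centred normal limit (see [2], [7]). We denote by $\sigma_*^2(H)$ the limit variance of $\sqrt k\,(U_{2k}-U_k)$. Gaussian hypercontractivity gives

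$$\mathbf E|U_k-1|^p\le C_p\,k^{-p/2},\qquad p\ge2.\tag{7}$$

## 4 Complex solutions of the equation with polynomial drift

In this section $Q$ is not a monomial, and $w\in\mathcal C$ is non-random with $\|w\|_\infty\le R$. The constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $Q,T,R$ and other fixed parameters. They never depend on $w$, $n$ or $\eta$.

### 4.1 Normal form

Since $a_m<0$, the solutions of (3) with $0\le\xi\le M$ are uniformly bounded on $[0,T]$. By Gronwall's inequality, $\Phi_w$ extends holomorphically to a complex neighbourhood of $[0,M]$. This neighbourhood, and a bound for $\Phi_w$ on it, can be chosen independently of $w$. Also $\Phi_w'(0)=e^{w_T}$.

Let $q=m-1\ge2$. Define a new time and a function $v$ by

$$s_w(t)=q|a_m|\int_0^te^{qw_u}du,\qquad S=s_w(T),\qquad v(s_w(t))=e^{-w_t}.$$

The function $v$ determines $w$, because

$$q|a_m|\,s_w^{-1}(s)=\int_0^sv(r)^q\,dr.\tag{8}$$

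In the new time, $Z=Y^{-q}$ satisfies

$$\dot Z_r=F(r,Z_r),\qquad F(r,z)=1+\sum_{j=\ell}^{q-1}\beta_jv(r)^jz^{j/q},\qquad\beta_j=\frac{a_{m-j}}{a_m}.\tag{9}$$

Here $\ell\ge1$ is the least index with $\beta_\ell\ne0$. Put

$$\alpha=\ell/q\in[1/q,\,1-1/q].$$

The flow of (9) on $(0,\infty)$ from time $0$ to time $S$ is

$$\phi(z)=\big(\Phi_w(z^{-1/q})/\Phi_w'(0)\big)^{-q}.\tag{10}$$

We define the powers of $z$ on $\Pi=\mathbb C\setminus[0,\infty)$ by $0<\arg z<2\pi$, and on $(0,\infty)$ by $\arg z=0$. An *orbit* is a solution of (9) with values in one of these two sets. Primes on $F$ denote derivatives in $z$.

Choose $\rho\in(0,1]$ with $\sum_j|\beta_j|e^{jR}\rho^{j/q}\le1/(4q)$. Then

$$|F(r,z)-1|\le\frac1{4q}\qquad\text{for }|z|\le\rho.\tag{11}$$

Fix $h>0$ with $10h\le\rho$ and $3h\le q|a_m|Te^{-qR}$, so that $3h\le S$. Extend (9) to $[-3h,S]$ by setting $v(r)=(1+r/h)_+$ for $r\le0$. This extension is continuous and does not depend on $w$, and $F=1$ for $r\le-h$. Let $\psi$ be the flow on $(0,\infty)$ from time $-3h$ to time $S$. It is the composition of $\phi$ with a map independent of $w$.

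Finally, put $s_*=S$ if (G) holds, and $s_*=2h$ otherwise.

### 4.2 Solutions through the origin

We have $|F'(r,z)|\lesssim1+|z|^{\alpha-1}$. Along every orbit,

$$\int\big(1+|Z_r|^{\alpha-1}\big)\,dr\lesssim1.\tag{12}$$

Indeed, cut the time interval into boundedly many pieces of length at most $\rho/4$. By (11), on each piece either $|Z|>\rho/2$ throughout, or $|Z|\le\rho$ and $\operatorname{Re}\dot Z\ge1/2$ throughout. In both cases the integral over the piece is bounded.

It follows that the derivative $\exp\int F'(r,Z_r)\,dr$ of the flow has modulus $\asymp1$. In the closed first quadrant we also have $|\operatorname{Im}z^{j/q}|\le|z|^{j/q-1}|\operatorname{Im}z|$. Hence (12) gives

$$|\operatorname{Im}Z_r|\asymp|\operatorname{Im}Z_{r'}|\tag{13}$$

whenever the orbit stays in this quadrant between $r$ and $r'$. If $q=2$, the same is true in the fourth quadrant.

Let $Z(r;t,y)$ be the orbit that equals $iy$ at time $t$.

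**Lemma 6.** *There is $y_0>0$ with the following properties. Let $0<y\le y_0$ and $r,t\in[-3h,S]$, where $r\ge t$ or $t\le s_*$. Then $Z(r;t,y)\in\Pi$ is defined, and*

$$|Z(r;t,y)|\asymp|r-t|+y.\tag{14}$$

*The limit $z(r,t)=\lim_{y\downarrow0}Z(r;t,y)$ exists, and $|Z(r;t,y)-z(r,t)|\lesssim y$. This limit is positive for $r>t$. For $r<t$, the ratio $z(r,t)/(t-r)$ lies in a fixed compact subset of $\Pi$. Moreover,*

$$\partial_tz(r,t)=-e^{-A(r,t)},\qquad A(r,t)=\int_r^tF'(u,z(u,t))\,du.\tag{15}$$

**Proof.** *Forward orbits.* Start at time $t$ from a nonzero point of the half-strip $\operatorname{Re}z\ge0$, $0\le\operatorname{Im}z\le y_0$. Choose $y_0\le\rho/4$ so small that (13) forces $\operatorname{Im}Z\le\rho/2$ while the orbit is in the first quadrant. By (11), $\operatorname{Re}\dot Z\ge1/2$ whenever $\operatorname{Re}Z\le\rho/2$. So the orbit never leaves the quadrant, and

$$\operatorname{Re}Z_r\ge\tfrac12\min(r-t,\rho).$$

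It does not explode, since $F$ grows sublinearly. This proves (14) for $r\ge t$. It also shows that the forward flow extends to a uniformly Lipschitz map on the closed half-strip. The image of $0$ under this map is $z(r,t)$.

*Backward orbits over a short time.* For $0\le t-r\le\rho/2$, (11) gives

$$Z(r;t,y)=iy-(t-r)(1+\omega),\qquad|\omega|\le1/(4q).\tag{16}$$

This implies (14) and $\operatorname{dist}(Z,[0,\infty))\gtrsim t-r$. If $s_*=2h$, no other values of $t-r$ occur.

*Backward orbits under* (G). Put $\vartheta=\pi q/(q-1)$ and $\Sigma=\{0<\arg z<\vartheta\}$. We claim that the backward flow preserves $\Sigma$. Suppose that a backward orbit first reaches $\partial\Sigma$ at time $r_0$.

If it reaches a point of $[0,\infty)$, then $\operatorname{Re}Z_r>0$ for $r$ slightly larger than $r_0$. For the point $0$ this follows from (11). The orbit then lies in the first quadrant or, only if $q=2$, in the fourth. This contradicts (13).

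It remains to consider the ray $\arg z=\vartheta$ for $q\ge3$. On this ray, with $\beta_0=1$,

$$\operatorname{Im}\frac{F(r,z)}z=-\sum_{j=0}^{q-1}\beta_jv(r)^j|z|^{j/q-1}\sin\frac{\pi(q-j)}{q-1}\ge0.$$

Indeed, the sine is negative for $j=0$ and zero for $j=1$. For $j\ge2$ it is positive, and $\beta_j\le0$ by (G). Thus $g=\vartheta-\arg Z$ satisfies $\dot g\le Cg$ just after $r_0$, with $g(r_0)=0$. This contradicts $g>0$ and proves the claim.

By (16), the point $Z(t-\rho/2;t,y)$ lies in $\Sigma$ at distance $\gtrsim1$ from the boundary. The backward flow maps $\Sigma$ injectively and holomorphically into itself, with derivative of modulus $\asymp1$. By (5), the orbit stays at distance $\gtrsim1$ from $\partial\Sigma$ at all earlier times. So (14) and $\operatorname{dist}(Z,[0,\infty))\gtrsim t-r$ hold for all $r<t$.

*Passage to the limit.* We have

$$\partial_yZ=i\exp\int_t^rF'(u,Z)\,du,\qquad\partial_tZ=-F(t,iy)\exp\int_t^rF'(u,Z)\,du.$$

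Both derivatives are bounded, so the limit exists and $|Z-z|\lesssim y$. By (14), $|F'(u,Z)|\lesssim|u-t|^{\alpha-1}$. Dominated convergence now gives (15). ∎

### 4.3 Continuation of the terminal map

Put $x(t)=z(S,t)$ for $-3h\le t\le S$. By Lemma 6, $x$ is continuously differentiable and $-x'\asymp1$. Also $x(S)=0$, $x(0)=\phi(0+)$ and $x(-3h)=\psi(0+)$.

**Lemma 7.** *Fix $\delta_0>0$ and $L<\infty$. There is $y_1>0$ such that, for $\zeta=x+iy$ in the rectangle*

$$x(s_*)+\delta_0<x<L,\qquad0<y<y_1,$$

*the orbit with $Z_S=\zeta$ exists in $\Pi$ on $[-3h,S]$. The function*

$$\Lambda(\zeta)=\int_{-3h}^SF'(r,Z_r)\,dr$$

*is holomorphic and uniformly bounded there. Its limits on the lower side are*

$$\Lambda(x)=\ln\psi'(\psi^{-1}(x))\qquad\text{for }x>x(-3h),\tag{17}$$

$$\Lambda(x(t))=A(-3h,t)+\ln|x'(t)|\qquad\text{for }t>-3h.\tag{18}$$

*If $[w]_\theta\le R$, then at the points of the rectangle with $x\le x(-3h)-\delta_0$,*

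$$|\Lambda''(x+iy)|\lesssim y^{\alpha+\theta-2}.\tag{19}$$

**Proof.** Follow the orbit backward from $\zeta$. By (13), its imaginary part is $\asymp y$ while it stays in the first quadrant. There are two cases.

- The orbit stays in the open quadrant until time $-3h$. The Lipschitz property of the forward flow then gives $x\ge x(-3h)-Cy$.
- The orbit meets the imaginary axis at some time $t$. Then it equals $Z(\cdot\,;t,y')$ with $y'\asymp y$, and $|x-x(t)|\lesssim y$. For small $y_1$ this forces $t<s_*$, so Lemma 6 continues the orbit to time $-3h$.

Thus $\Lambda$ is defined and holomorphic, and it is bounded by (12). Formula (17) follows from continuous dependence near a positive orbit. If $\zeta\to x(t)$ with $t>-3h$, the second case occurs, the crossing time tends to $t$, and $y'\to0$. The integrands are uniformly integrable by (14). Hence $\Lambda(\zeta)\to\int_{-3h}^SF'(r,z(r,t))\,dr$, which is (18) by (15).

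We turn to (19). Here the second case occurs, and the crossing time $t$ is at distance $\gtrsim1$ from $-3h$ and from $S$. After reducing $y_1$, choose $r_0\asymp1$ such that $[t-r_0,t+r_0]\subset[-3h,S]$ and $|Z_r|\le\rho$ on this interval.

Let $\Lambda_r=\int_r^SF'(u,Z_u)\,du$ and $J_r=\partial Z_r/\partial\zeta=e^{-\Lambda_r}$. Then $\partial_r\Lambda_r'=-F''J_r$ and $\partial_\zeta J_r=-\Lambda_r'J_r$. Differentiating under the integral sign gives

$$\Lambda'=\int_{-3h}^SF''J\,dr,\qquad\Lambda''+\tfrac12(\Lambda')^2=\int_{-3h}^SF'''J^2\,dr.\tag{20}$$

Freeze the coefficients at time $t$ by putting

$$G=F(t,\cdot),\qquad P=F(r,\cdot)-G,\qquad G_1=\frac{G'}G,\qquad G_2=\frac{G''}G-\frac{(G')^2}{2G^2}.$$

Then $G_1'G+G_1G'=G''$ and $G_2'G+2G_2G'=G'''$. Since $\dot J=F'J$, along the orbit we have

$$F''J=\frac d{dr}(G_1J)+(P''-G_1'P-G_1P')J,$$

$$F'''J^2=\frac d{dr}(G_2J^2)+(P'''-G_2'P-2G_2P')J^2 .$$

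For $|z|\le\rho$ we have $|G_k^{(i)}|\lesssim|z|^{-k-i}$. Since $[v]_\theta\lesssim1$, we also have $|P^{(i)}|\lesssim|r-t|^\theta|z|^{\alpha-i}$.

Insert these identities in (20) for $|r-t|\le r_0$. By (14), the boundary terms and the integrals over $|r-t|>r_0$ are bounded. As $0<\alpha+\theta<2$, we obtain

$$|\Lambda'|\lesssim1+\int_0^{r_0}(u+y)^{\alpha+\theta-2}du\lesssim y^{(\alpha+\theta)/2-1},$$

$$\big|\Lambda''+\tfrac12(\Lambda')^2\big|\lesssim1+\int_0^{r_0}(u+y)^{\alpha+\theta-3}du\lesssim y^{\alpha+\theta-2}.$$

Together these give (19). ∎

## 5 Proof of the main theorems

### 5.1 Proof of Theorem 1

We begin with a comparison lemma, which is also the main step for Theorem 2. Let $w,\tilde w\in\mathcal C$ be bounded by $R$, and mark the objects attached to $\tilde w$ with a tilde. Put

$$t_0=-2h,\qquad\sigma=\tilde x^{-1}\circ x,\qquad\Theta(t)=(\Lambda-\tilde\Lambda)(x(t)).$$

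**Lemma 8.** *Let $0<s_1<s_*$ and $\alpha<\nu<1$. Suppose that $\sigma$ maps $[t_0,s_1]$ into $(-3h,\tilde s_*)$ and that $\sigma(t_0)\le-h$. Then, with norms taken on $[t_0,s_1]$,*

$$\|\sigma'-1\|_\infty+\|v^\ell-(\tilde v\circ\sigma)^\ell\|_\infty\lesssim\|\Theta\|_\nu .$$

**Proof.** We may assume that $\|\Theta\|_\nu<\infty$. Note that $\sigma'\asymp1$. Put $\lambda=\ln\sigma'$ and, for $t_0\le r<t\le s_1$,

$$\hat v=(\sigma')^{1/q}\,\tilde v\circ\sigma,\qquad\hat z(r,t)=\frac{\tilde z(\sigma(r),\sigma(t))}{\sigma'(r)},\qquad\hat A(r,t)=\tilde A(\sigma(r),\sigma(t)).$$

A change of variable in (15) gives

$$\hat A(r,t)=\sum_j\frac jq\beta_j\int_r^t\hat v(u)^j\,\hat z(u,t)^{j/q-1}du,\qquad\partial_t\hat z(r,t)=-e^{\lambda(t)-\lambda(r)-\hat A(r,t)}.\tag{21}$$

The first formula also holds without hats. Since $F'$ and $\tilde F'$ vanish before time $-h$, (18) yields

$$\Theta(t)=A(t_0,t)-\hat A(t_0,t)+\lambda(t).\tag{22}$$

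Let $f=v^\ell-\hat v^\ell$. Then $|v^j-\hat v^j|\lesssim|f|$ for $j\ge\ell$. Put $p=4q$, $\alpha'=\alpha-1/p$, and

$$D(t)=\|f\|_{L^p[t_0,t]}+[\lambda]_{\alpha';[t_0,t]}.$$

By Lemmas 4 and 6, $A(t_0,\cdot)$ and $\hat A(t_0,\cdot)$ are $\alpha'$-Hölder. So $D$ is finite by (22). In Steps 1 and 2 we fix $t_1\le s_1$, restrict all times to $[t_0,t_1]$, and write $D=D(t_1)$.

*Step 1: comparison of the orbits.* Let $M(y)=\sup\{|A-\hat A|(r,t):0<t-r\le y\}$. By (15) and (21),

$$\frac{|z-\hat z|}{t-r}+|\partial_t(z-\hat z)|\lesssim D(t-r)^{\alpha'}+M(t-r).$$

The ratios $z/(t-r)$ and $\hat z/(t-r)$ lie in a fixed compact subset of $\Pi$, on which every power function is Lipschitz. Hence (21) and Hölder's inequality give

$$M(y)\lesssim Dy^{\alpha'}+\int_0^yu^{\alpha-1}M(u)\,du.$$

By Gronwall's inequality, $M(y)\lesssim Dy^{\alpha'}$. Consequently, for each fixed real $a$,

$$|z^a-\hat z^a|+(t-r)|\partial_t(z^a-\hat z^a)|\lesssim D(t-r)^{a+\alpha'}.\tag{23}$$

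Let $z_0(r,t)=e^{i\pi}(t-r)$. Since $|A(r,t)|\lesssim(t-r)^\alpha$, the same reasoning gives

$$|z^a-z_0^a|+(t-r)|\partial_t(z^a-z_0^a)|\lesssim(t-r)^{a+\alpha}.\tag{24}$$

*Step 2: the principal part.* Write

$$A(t_0,t)-\hat A(t_0,t)=\alpha\beta_\ell\int_{t_0}^tf(r)\,z_0^{\alpha-1}dr+\int_{t_0}^tK(r,t)\,dr,$$

where, with $f,v,\hat v$ evaluated at $r$,

$$K=\alpha\beta_\ell f\,(z^{\alpha-1}-z_0^{\alpha-1})+\sum_{j>\ell}\frac jq\beta_j(v^j-\hat v^j)z^{j/q-1}+\sum_{j\ge\ell}\frac jq\beta_j\hat v^j\big(z^{j/q-1}-\hat z^{j/q-1}\big).$$

By (23), (24) and $\alpha\ge1/q$,

$$|K|+(t-r)|\partial_tK|\lesssim(|f(r)|+D)\,(t-r)^{\alpha+3/(4q)-1}.$$

By Lemma 4, the integral of $K$ is Hölder of order $\alpha+1/(2q)$ on $[t_0,t_1]$, with seminorm $\lesssim D(t_1)$. Since $t_1$ is arbitrary, (4) gives

$$A(t_0,\cdot)-\hat A(t_0,\cdot)=\mathcal I^\alpha(\kappa f+g_1),\qquad|g_1(t)|\lesssim D(t),\qquad\kappa=-\beta_\ell\,\Gamma(1+\alpha)\,e^{i\pi\alpha}.$$

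The essential fact is that $\operatorname{Im}\kappa\ne0$, because $\beta_\ell\ne0$ and $0<\alpha<1$.

*Step 3: conclusion.* By (4), $\Theta-\Theta(t_0)=\mathcal I^\alpha g_2$ with $|g_2|\lesssim\|\Theta\|_\nu$. By (22), $\lambda(t_0)=\Theta(t_0)$ and

$$\lambda-\lambda(t_0)=\mathcal I^\alpha\mu,\qquad\mu=g_2-g_1-\kappa f.$$

Since $\lambda$ is real and $\mathcal I^\alpha$ is injective, $\mu$ is real. Since $f$ is also real, $f\operatorname{Im}\kappa=\operatorname{Im}(g_2-g_1)$. Therefore

$$|f(t)|+|\mu(t)|\lesssim\|\Theta\|_\nu+D(t).$$

Lemma 4 gives $[\lambda]_{\alpha';[t_0,t]}\lesssim\|\mu\|_{L^p[t_0,t]}$, and so

$$D(t)^p\lesssim\|\Theta\|_\nu^p+\int_{t_0}^tD(r)^p\,dr.$$

By Gronwall's inequality, $D\lesssim\|\Theta\|_\nu$. Thus $\|f\|_\infty+\|\lambda\|_\infty\lesssim\|\Theta\|_\nu$, which proves the lemma. ∎

**Proof of Theorem 1.** (i) By analyticity, $\Phi_w=\Phi_{\tilde w}$ on $[0,\infty)$. Hence $\phi=\tilde\phi$ and $\psi=\tilde\psi$ by (10). For $t<0$ we have $x(t)=\phi(z(0,t))$, and $z(0,t)$ does not depend on $w$. So $x=\tilde x$ on $[-3h,0]$.

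Both $x(s_*)$ and $\tilde x(\tilde s_*)$ are at most $x(0)-h/C$. We can therefore choose $s_1,\delta_0>0$ with

$$x(s_1)\ge\max\{x(s_*),\tilde x(\tilde s_*)\}+3\delta_0.\tag{25}$$

Take $L>x(-3h)$ in Lemma 7. By (17), $\Lambda-\tilde\Lambda$ has zero boundary values on an interval, so it vanishes in the common rectangle. Thus $\Theta=0$ on $[t_0,s_1]$. Since $\sigma(t_0)=t_0$, Lemma 8 shows that $\sigma$ is the identity and $v=\tilde v$ on $[0,s_1]$. By (8), $w=\tilde w$ on an interval $[0,\varepsilon]$ with $\varepsilon>0$.

Now let $[0,t^*]$ be the largest initial interval on which $w=\tilde w$, and suppose that $t^*<T$. The map $\Phi_w$ is the terminal map of $w|_{[0,t^*]}$ followed by the terminal map of $w_{t^*+\cdot}-w_{t^*}$. The first factor is strictly increasing and is the same for both paths. So the second factors agree on an interval. The preceding argument, applied to them, contradicts the maximality of $t^*$.

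(ii) By (2), the family $(X_T^\xi)_{\xi>0}$ is a fixed function of the pair $(W_T,S)$, where $S=q|a_m|\int_0^Te^{qW_t}dt$.

Take a smooth function $g$ that is positive on $(0,T)$ and zero elsewhere. It lies in the Cameron–Martin space. Hence $B^H=\mathcal Gg+B'$, where $\mathcal G$ is a nondegenerate normal variable independent of the process $B'$.

Given $B'$, the value $W_T$ is fixed, and $\mathcal G\mapsto S$ is a diffeomorphism of $\mathbb R$ onto $(0,\infty)$. Since $W_T$ is a nondegenerate normal variable, the law of $(W_T,S)$ is equivalent to Lebesgue measure on $\mathbb R\times(0,\infty)$. This holds for all values of the parameters. ∎

### 5.2 Proof of Theorem 2

**Upper bound.** Let $w,\tilde w$ be as in the definition of $\mathcal E_\tau(n,\eta)$. Since $d_\tau\le2R$, we may assume that $N$ is large.

*Step 1: the real axis.* By Lemma 5 and (10), on each fixed compact subset of $(0,\infty)$,

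$$|\phi-\tilde\phi|+|\phi'-\tilde\phi'|+|\psi-\tilde\psi|+|\psi'-\tilde\psi'|\lesssim e^{-N/C}.\tag{26}$$

Hence $|x-\tilde x|\lesssim e^{-N/C}$ at the times $t_0$ and $-3h$, and $|\sigma(t_0)-t_0|\lesssim e^{-N/C}$. Since $\phi$ and $\tilde\phi$ are uniformly Lipschitz, we also have $x(0)-\tilde x(0)\to0$ uniformly as $N\to\infty$.

It follows that (25) holds for large $N$, with $s_1,\delta_0>0$ depending only on $Q,T,R$. Put $\tau=s_1e^{-qR}/(q|a_m|)$, so that $s_w(\tau)\le s_1$.

Under (G) we may instead take any $\tau\in(0,T)$ and put $s_1=s_w(\tau)$. Then (25) holds with $\delta_0\asymp T-\tau$, because $x(s_*)=\tilde x(\tilde s_*)=0$.

In both cases the hypotheses of Lemma 8 are satisfied. After reducing $\delta_0$, we also have $x(t_0)\le\min\{x(-3h),\tilde x(-3h)\}-\delta_0$.

*Step 2: continuation to the boundary.* Take $L=3+\max\{x(-3h),\tilde x(-3h)\}$ and $E=\Lambda-\tilde\Lambda$. The preimages of $[L-2,L-1]$ under $\psi$ and $\tilde\psi$ lie in a fixed compact subinterval of $(0,\infty)$. There both maps have first derivatives $\asymp1$ and bounded second derivatives. So (17) and (26) give $|E|\lesssim e^{-N/C}$ on $[L-2,L-1]$. By (6),

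$$|E(x+iy)|\lesssim e^{-Ny/C},\qquad x(s_1)-\delta_0\le x\le L-1,\quad 0<y\le y_1/2 .$$

Put $\delta=N^{-1}\ln^2N$, and let $x\in[x(s_1),x(t_0)]$. By Cauchy's inequality,

$$|E(x+i\delta)|+|E'(x+i\delta)|\lesssim\delta^2.$$

Fix $0<\varepsilon<\min(\theta-\theta',1-\alpha)$. Integrating (19) downward from height $\delta$, we obtain

$$|E'(x+iy)|\lesssim\delta^{\theta-\varepsilon}y^{\alpha+\varepsilon-1}\quad(0<y\le\delta),\qquad|E(x)|\lesssim\delta^{\alpha+\theta}.$$

For $|x-x'|\le\delta$, integrate the first bound along the three upper sides of the square built on $[x,x']$. For $|x-x'|>\delta$, use the second bound. In both cases

$$|E(x)-E(x')|\lesssim\delta^{\theta-\varepsilon}|x-x'|^{\alpha+\varepsilon}.$$

As $x(\cdot)$ is Lipschitz, $\|\Theta\|_{\alpha+\varepsilon}\lesssim\delta^{\theta-\varepsilon}\lesssim N^{-\theta'}$.

*Step 3: return to the original time.* On $[0,s_1]$ we have $v\asymp1$. Lemma 8 and Step 1 therefore give, for $s\in[0,s_1]$,

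$$|\sigma(s)-s|+|\sigma'(s)-1|+|v(s)-\tilde v(\sigma(s))|\lesssim N^{-\theta'}.$$

In the last term $\sigma$ may be replaced by $\sigma_+=\max(\sigma,0)$, because $\tilde v$ is Lipschitz on $[-3h,0]$.

Put $\chi=s_{\tilde w}^{-1}\circ\sigma_+\circ s_w$. Then $|w_t-\tilde w_{\chi(t)}|\lesssim N^{-\theta'}$ for $t\le\tau$. With $s=s_w(t)$, formula (8) gives

$$q|a_m|\chi(t)=\int_0^s\sigma'\,(\tilde v\circ\sigma)^q\,dr+O(N^{-\theta'})=\int_0^sv^q\,dr+O(N^{-\theta'})=q|a_m|t+O(N^{-\theta'}).$$

Hence $d_\tau(w,\tilde w)\lesssim N^{-\theta'}$.

**Lower bound.** By Lemma 5 there is $C_2$ with the following property. If two paths bounded by $R$ have terminal maps that agree at $\xi_{k,1},\dots,\xi_{k,k}$, and $k\ge C_2\ln(1/\eta)$, then these maps differ by at most $\eta$ on $I$. Put

$$k=\min\{n,\lceil C_2\ln(1/\eta)\rceil\}\asymp N.$$

Divide $[\tau/3,2\tau/3]$ into $k+1$ equal intervals, and let $g_i$ be the symmetric tent of height $1$ on the $i$-th interval. For $u\in\mathbb R^{k+1}$ with $\max_i|u_i|=1$, put

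$$w^u=\varepsilon\sum_i(4+u_i)g_i,\qquad\varepsilon=k^{-\theta}/C_3 .$$

Choose $C_3$ so large that $\|w^u\|_\theta\le R$ and $\varepsilon<\tau/3$. By the Borsuk–Ulam theorem, there is $u$ for which $w^u$ and $w^{-u}$ have the same terminal values at $\xi_{k,1},\dots,\xi_{k,k}$. By the choice of $k$, this pair is admissible in $\mathcal E_\tau(n,\eta)$.

Suppose that $d_\tau(w^u,w^{-u})<\varepsilon$, and let $\chi$ realize this inequality. Its range covers $[\tau/3,2\tau/3]$. So $w^u$ and $w^{-u}\circ\chi$ each consist of $k+1$ unimodal bumps of height at least $3\varepsilon$, separated by zeros.

At a summit of one function, the other exceeds $2\varepsilon$. Summits of two different bumps of one function cannot lie in the same bump of the other. Otherwise the second function would exceed $2\varepsilon$ at a zero of the first. Hence, in both directions, the $i$-th summit lies in the $i$-th bump.

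The $i$-th heights therefore differ by less than $\varepsilon$. This says that $2|u_i|<1$ for all $i$, a contradiction. Thus $\mathcal E_\tau(n,\eta)\ge\varepsilon\gtrsim N^{-\theta}$. ∎

### 5.3 Proof of Theorem 3

In this proof, $O$ and $o$ hold almost surely with random constants. Choose $0<\theta'<\theta$ and $0<H'<H$ such that $\gamma(H+1/2)<\theta'H'$.

The path $W$ is admissible in the definition of $\widehat W^n$. So $\|\widehat W^n\|_\theta\le R:=\|W\|_\theta$, and Theorem 2 gives $d_\tau(\widehat W^n,W)=O(n^{-\theta'})$ for a random $\tau>0$. Since $W$ is $H'$-Hölder and $\tau_n\le\tau$ for large $n$,

$$\sup_{t\le\tau_n}|\widehat W^n_t-W_t|=O(n^{-\theta'H'}).$$

Second differences annihilate $bt$. By the triangle inequality in $\ell^2$, for $j\in\{k,2k\}$,

$$\Big(\frac{j^{2H-1}V_{n,j}}{\tau_n^{2H}(4-2^{2H})}\Big)^{1/2}=|c|\,U_j(\tau_n)^{1/2}+O\big(k^H\tau_n^{-H}n^{-\theta'H'}\big)=|c|\,U_j(\tau_n)^{1/2}+o(k^{-1/2}).\tag{27}$$

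By (7) with large $p$ and the Borel–Cantelli lemma, $U_j(\tau_n)=1+O(k^{-1/4})$. Therefore

$$2\ln2\,(\widehat H_n-H)=\ln U_k(\tau_n)-\ln U_{2k}(\tau_n)+o(k^{-1/2}).$$

The normal limit follows from Subsection 3.3 and the delta method. The same formula gives $\widehat H_n-H=O(k^{-1/4})$, so $\widehat H_n$ is strongly consistent and $(k/\tau_n)^{2(\widehat H_n-H)}\to1$. Together with (27), this yields $\widehat c_n^{\,2}\to c^2$. ∎

## 6 Examples

The Verhulst equation, with $Q(x)=-x^2$, and the Landau–Ginzburg equation, with $Q(x)=-x^3$, are the nonlinear examples of [10]. Theorem 1(ii) applies to both. If an arbitrarily small quadratic term is added to the second one, its terminal map determines the entire path $W$.

For cubic drift $Q(x)=a_2x^2+a_3x^3$ with $a_2\ne0$, uniqueness has a geometric explanation. Put

$$u_t=a_2\int_0^te^{w_s}ds,\qquad\varkappa_t=|a_3|\int_0^te^{2w_s}ds.$$

By (3), the function $g=1/Y+u$ solves the chordal Loewner equation

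$$\frac{dg}{d\varkappa}=\frac1{g-u}.$$

The driving function $u$ is continuously differentiable in $\varkappa$, so it generates a simple arc [11]. The terminal map determines this arc, and the arc determines $\varkappa_T$ and $u$ as a function of $\varkappa$. Moreover,

$$\frac{du}{d\varkappa}=\frac{a_2}{|a_3|}e^{-w},\qquad|a_3|t=\int_0^{\varkappa_t}e^{-2w}\,d\varkappa.$$

Since $w_0=0$ and $T$ is known, in this case the terminal map determines $a_2$ and $a_3$ as well as $w$.

The drift $Q(x)=x^2-x^4$ satisfies (G), so Theorem 2 holds for every $\tau<T$. The drift $Q(x)=-x^2-x^4$ does not. For it, Theorems 1 and 3 hold in full, but we have proved the rate in Theorem 2 only on an initial interval. We do not know whether the same rate holds for every $\tau<T$ without (G).
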